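# Indivisible Stock in Multilocation Stochastic Inventory Models: A Tight Logarithmic Bound on the Extra Freight

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fixed stock of $k$ indivisible units is moved among several locations, with arbitrarily correlated demands given by a finite scenario tree. Shipments are immediate and are charged according to a fixed metric. The stock cost at each location is convex and piecewise linear, with integer breakpoints. We show that every fractional policy can be replaced by a randomized integer policy with exactly the same expected stock cost and $O(\log(k+1))$ times the expected freight. This factor does not depend on the number of locations, the distances or the horizon. We also show that a factor of order $\log k$ is necessary, even on series-parallel networks of maximum degree three. The integer optimum is therefore within $O(\log(k+1))$ of the linear programming bound. Whether that ratio of total costs is bounded by a constant remains open.

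## Introduction

This paper asks how much of a classical integrality theorem survives when stock is held at more than one location. El Agizy [1] showed that a single-location inventory problem with finitely many demand scenarios is a network flow problem, even when demands are correlated. With integer demands, indivisibility of the commodity then costs nothing. The same is true for several locations when the future is known. With several locations and an uncertain future, it is false.

We consider a company that owns $k$ identical reusable units, such as vehicles or rental machines. In each period it may move units between locations. It then pays holding and shortage charges that depend on local stock and demand. The linear program for this problem moves fractions of units, and the company must imitate it with whole units, without knowing which scenario will occur.

We show that the imitation can reproduce the expected holding and shortage charges exactly, so that only the freight bill increases. The worst-case factor on freight is of order $\log k$.

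The next section states the model and reviews earlier work. We then construct a network on which the logarithm is unavoidable, and give a rounding procedure that attains it on every network. The procedure uses random partitions that follow the moving stock. They are constructed in the Appendix.

Like the integrality statement in [1], our upper bound is an existence result, and no running time is claimed. Delivery lags and asymmetric freight rates are not treated.

## Multilocation inventory model

### • *Stochastic program*

Let $M$ be a finite set of locations with a metric $d$. A *stock vector* is a nonnegative vector on $M$ with sum $k$, where $k$ is a positive integer. Let $T(x,x')$ be the least cost of turning $x$ into $x'$ when shipping one unit from $i$ to $j$ costs $d(i,j)$.

Information is described by a finite scenario tree. A node $\nu$ has probability $\pi_\nu>0$ and parent $\nu^-$. A *policy* assigns a stock vector $x_\nu$ to each node, and the vector $x_0$ at the root is given and integer. The expected freight and the expected stock cost are

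$$F(x)=\sum_\nu \pi_\nu T(x_{\nu^-},x_\nu),\qquad S(x)=\sum_\nu \pi_\nu\sum_{i\in M} f_{\nu i}(x_\nu(i)), \tag{1}$$

where the sums omit the root. The problem is to minimize $S+F$.

Each $f_{\nu i}$ is nonnegative, convex, and linear between consecutive integers. It may equal $+\infty$ outside an interval with integer endpoints. The standard example, for an integer demand $D$, is

$$f_{\nu i}(s)=\mathrm E\left[\alpha(D-s)^+ +\beta(s-D)^+\mid \nu\right].$$

Without the requirement that the $x_\nu$ be integer, the problem is a linear program.

### • *Lossless rounding*

A *randomized integer policy* is an integer policy drawn independently of the scenario. We call it a *lossless rounding* of $x$ if, for all $\nu$ and $i$,

$$\lfloor x_\nu(i)\rfloor\le y_\nu(i)\le\lceil x_\nu(i)\rceil, \tag{2}$$

$$\mathrm E\,y_\nu(i)=x_\nu(i). \tag{3}$$

These conditions give $\mathrm E\,S(y)=S(x)$ for every admissible choice of stock costs.

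Rounding of this kind has been studied for the $k$-server problem, in which one unit must be brought to each requested location. On a line or a circle there is no increase in freight, a result of Türkoğlu reported in [2]. On hierarchically separated trees a constant factor suffices, as shown by Bansal, Buchbinder, Mądry and Naor [3], following Blum, Burch and Kalai [4]. Combined with random tree embeddings [5], this gives $O(\log n)$ on $n$ locations. Dehghani et al. [2] apply that bound to correlated scenarios.

A recent preprint [6] gives a randomized $k$-server algorithm within $O(\log^2(k+1))$ of the hindsight optimum on every metric. That result concerns freight alone and does not assert (2) or (3). We do not use it, and we have not compared its constructions with ours.

### • *A network on which the logarithm is necessary*

We use the recursive graphs of Laakso, in the form given by Lang and Plaut [7]. Accumulating one loss per level of a recursive graph is a device familiar from Imase and Waxman [8]. Here the loss arises because the integer policy must open a vacancy before it learns which of two fractional surpluses will fill it.

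**Proposition 1**

Let $m\ge1$, $k\ge6^m$ and $\delta=2^{-m-1}$. There is an instance with $k$ units on a series-parallel graph with unit edges, maximum degree three and at most $6^m$ vertices, and a policy $x$ of finite cost with $F(x)>0$, such that:

(a) every randomized integer policy satisfying (2) and $\mathrm E\,y_\nu(i)\ge x_\nu(i)-\delta$ for all $\nu,i$ has $\mathrm E\,F(y)\ge (m/32)F(x)$;

(b) every integer policy satisfies

$$S(y)+F(y)\ \ge\ (1+\delta)S(x)+\frac m{32}F(x). \tag{4}$$

**Proof**

*The network.* Let $G_0$ be one edge from a source $s$ to a sink $t$. Form $G_\ell$ by joining six copies of $G_{\ell-1}$, called its *parts*, with sources and sinks

$$sa,\quad au_1,\quad au_2,\quad u_1b,\quad u_2b,\quad bt.$$

Shipments may use an edge in either direction. Vertices other than $s$ and $t$ are *inner*. The edges of $G_\ell$ fall into $4^\ell$ layers according to their distance from $s$, and each layer separates $s$ from $t$.

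The graph $G_m$ has $2+4(6^m-1)/5\le6^m$ vertices. Put one unit at every vertex and any remaining units at the source.

*The fractional policy.* A *call* of amount $\mu$ on a copy of $G_0$ takes one period and ships $\mu$ along the edge. A call of amount $\mu$ on a copy of $G_\ell$, $\ell\ge1$, consists of seven successive calls on its parts:

1. amount $\mu/2$ on $au_1$;
2. amount $\mu/2$ on $au_2$;
3. amount $\mu/2$ on $bt$;
4. amount $\mu/2$ on $u_jb$, where $j\in\{1,2\}$ is a fair coin revealed after phase 3;
5. amount $\mu/2$ on $u_{3-j}b$;
6. amount $\mu/2$ on $bt$;
7. amount $\mu$ on $sa$.

By induction, a call lowers its source monotonically by $\mu$ and raises its sink monotonically by $\mu$. It keeps its inner vertices in $[1-\mu,1+\mu]$ and returns them to 1.

The policy $x$ is one call of amount 1 on $G_m$, and the independent coins generate the scenario tree. The seven amounts add up to $4\mu$. Hence the calls on copies of $G_\ell$ have total amount $4^{m-\ell}$, and $F(x)=4^m$.

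*Charging the freight.* Let $y$ be as in (a), and represent its shipments in each period by a cheapest integer flow on the edges. During a phase of a call, five of the six parts are idle. Charge to that call all flow on those five parts. The calls running at any moment use nested subgraphs, so no flow is charged twice.

Fix a call of amount $\mu$ on a copy of $G_\ell$, $\ell\ge1$, and condition on the scenario before it. By (2), its inner vertices all have $y=1$ when it starts. The inner vertices of each part have $y=1$ at the beginning and end of every phase. During a phase, the same net integer flow therefore crosses every layer of a given part.

Let $Q$ be the sum of the absolute values of these net flows, over phases 1–4 and the parts idle in each. The call is charged at least $4^{\ell-1}Q$.

After phase 3, put

$$U_1=y(u_1)-1,\qquad U_2=y(u_2)-1,\qquad B=1-y(b).$$

Both $U_1$ and $U_2$ lie in $\{0,1\}$. Since $\mu\ge2^{-(m-1)}=4\delta$,

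$$\mathrm E(U_1+U_2)\ge\mu-2\delta\ge\mu/2. \tag{5}$$

If $U_1=U_2=1$, the set $\{a,u_1,u_2\}$ holds at least four units, although it began with three. The extra unit came through a part idle in phases 1–3, so $Q\ge1$. Thus in every case

$$U_1+U_2\le|U_1-U_2|+2Q. \tag{6}$$

In phase 4 the sum $y(u_j)+y(b)$ changes from $2+U_j-B$ to $2$. Flow through the part $u_jb$ does not alter this sum, so $Q\ge|U_j-B|$. The coin is independent of $(U_1,U_2,B)$, and therefore

$$\mathrm E\,Q\ge\tfrac12\mathrm E\bigl(|U_1-B|+|U_2-B|\bigr)\ge\tfrac12\mathrm E|U_1-U_2|. \tag{7}$$

Relations (5)–(7) give $\mathrm E\,Q\ge\mu/8$. Each of the $m$ levels is thus charged at least $4^{\ell-1}4^{m-\ell}/8=4^m/32$ in expectation. This proves (a).

*The stock costs.* Minimize $\mathrm E\,F(y)$ over mixtures of integer policies satisfying (2), subject to

$$\mathrm E\bigl(\lceil x_\nu(i)\rceil-y_\nu(i)\bigr)\le(1+\delta)\bigl(\lceil x_\nu(i)\rceil-x_\nu(i)\bigr)\quad\text{for all }\nu,i.$$

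This finite linear program is feasible, because each $x_\nu$ is an average of integer stock vectors satisfying (2). By (a), its value is at least $(m/32)F(x)$.

Write its optimal multipliers as $\pi_\nu\lambda_{\nu i}\ge0$. Define $f_{\nu i}(s)=\lambda_{\nu i}(\lceil x_\nu(i)\rceil-s)$ on the interval in (2), and $+\infty$ elsewhere. Duality gives (4) for every integer policy satisfying (2). All other integer policies have infinite cost. ∎

### • *Rounding on an arbitrary network*

We first treat a sequence of stock vectors, revealed one at a time, that starts with all units at one location $o$. Suppose that all entries are multiples of $\varepsilon=1/N$. Regard the stock as $kN$ *atoms* of mass $\varepsilon$. We may enlarge $N$ as needed.

Join every two locations by a finely subdivided path whose length is their distance. This gives a finite metric space $X$ containing $M$ isometrically. The optimal shipment in each period can be carried out by *steps*, each of which moves one atom from a point $p$ to a neighboring point at a small distance $\eta$. The *work* of the step is $\varepsilon\eta$, and total work equals total freight.

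Let $B(p,s)$ be the closed ball in $X$, and let $x$ denote the current distribution of mass. Define

$$V(p,s)=1+x(B(p,s)),\qquad \kappa_r(p)=\int_0^1\log\frac{V(p,2000r)}{V(p,tr)}\,dt. \tag{8}$$

For any scales $r_j=2^jr_0$, telescoping gives

$$\sum_j\kappa_{r_j}(p)\le\log(k+1)\int_0^1\left\lceil\log_2\frac{2000}t\right\rceil dt\le14\log(k+1). \tag{9}$$

From here on, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Proposition 2**

Fix $r>0$. Suppose that $\varepsilon$ and all ratios $\eta/r$ are sufficiently small in terms of $k$. Without knowledge of future steps, one can maintain a random label at every point of $X$, either a *token* or *blank*, with the following properties.

(a) Two points that carry the same token, each just before or just after a given step, are within $100r$ of each other.

(b) If $p$ is blank, then $x(B(p,r/4))\le1/100$.

(c) Give each atom the label of its position. The expected mass of atoms whose label changes, summed over all steps, is at most

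$$\frac Cr\sum_{\text{steps}}\varepsilon\eta\,\kappa_r(p),$$

where $\kappa_r(p)$ is evaluated at the start of the step.

The proof is in the Appendix. Partitions that adapt to a $k$-server computation were used by Bubeck et al. [9]. The idea of protecting isolated clusters, so that only scales at which the mass grows are paid for, appears in Lee [10]. No result of either paper is needed here.

**Proposition 3**

In every instance of (1), every policy $x$ has a lossless rounding $y$ with

$$\mathrm E\,F(y)\le C\log(k+1)\,F(x).$$

**Proof**

We begin with a sequence of the kind just described. Choose scales $r_j=2^jr_0$, $0\le j\le J$, such that $100r_0$ is less than the least distance in $M$ and $r_J$ is at least the diameter of $X$. Apply Proposition 2 at every scale.

*Classes.* The *address* of an atom lists its labels from scale $J$ downward, ending at the first blank or at scale 0. Atoms whose addresses reach scale $j$ and agree down to it form a *class of level $j$*. All atoms together form the root class, of level $J+1$.

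A class whose last label is blank is a *bag*. Every class other than a bag or a class of level 0 is partitioned by its children. By Proposition 2(a), the parent of a class of level $j$ has diameter $O(r_j)$. This remains true while the addresses are updated one at a time after a step.

*Colors.* We color the atoms with $N$ colors. A class is *balanced* if its $N$ color counts differ by at most one.

Each atom in a bag of level $j$ has an *anchor*, a point within $r_j/40$ of it. Two atoms of that bag are *close* if their anchors are within $r_j/20$. Atoms at the same point are close. By Proposition 2(b), an atom is close to at most $N/100$ atoms, itself included.

After every step we restore two conditions:

(i) every class is balanced;

(ii) distinct close atoms have different colors.

Initially all atoms are at $o$, which is not blank, and any balanced coloring will do.

*Restoring (i).* This is the rebalancing argument of [3]. Define the *excess* of a class as the sum of the squares of its color counts, less the least value possible for its size. Adding or removing one atom gives a balanced class an excess of at most 2. Suppose one address changes, first at scale $j$. Then at most two classes at each level $i\le j$ acquire an excess.

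Take an unbalanced class $P$ of highest level $i$, and colors $\alpha,\beta$ whose counts in $P$ differ by at least two in favor of $\alpha$. The parent of $P$ is balanced, so some sibling $P'$ has more atoms of color $\beta$ than of color $\alpha$.

Descend from $P$ through children with more $\alpha$ than $\beta$, and select an $\alpha$-atom in the last class. Select a $\beta$-atom below $P'$ in the same way. Exchange their colors.

No excess increases, and that of $P$ falls by at least 2. The two atoms are within $O(r_i)$ of each other. Thus one address change at scale $j$ requires at most two exchanges at each level $i\le j$, with total distance $O(r_j)$.

*Restoring (ii).* When all addresses are updated and (i) holds, mark every atom in a bag that has just joined it, has changed color, or has strayed too far from its anchor. Move the anchors of the marked atoms to their present positions. Every violation of (ii) now involves a marked atom.

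Suppose a marked atom $a$ in a bag $P$ is close to another atom of its color. Since $P$ is balanced, $|P|>N$ and each color occurs at most $2|P|/N$ times in it. Exclude the atoms of $P$ that share a color with an atom close to $a$. Also exclude those close to an atom of the color of $a$. At most

$$2\cdot\frac N{100}\cdot\frac{2|P|}N<|P|$$

atoms are excluded. Exchange the color of $a$ with that of any remaining atom. Afterward neither atom is in a violation, and no new violation has arisen. Condition (i) is unaffected, since the two atoms have the same address.

Each mark in a bag of level $i$ therefore causes at most one exchange, over a distance $O(r_i)$. The mark came from an address change or a rebalancing exchange at level at least $i$, or from travel of at least $r_i/40$ since the anchor was last set. These repairs thus add only a constant multiple of the rebalancing bound and of the distance traveled by the atoms.

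*The integer stock.* Each color has exactly $k$ atoms. Choose one color uniformly at the outset and place a whole unit at each of its atoms.

At the end of a period all atoms are in $M$, and averaging over colors gives (3). Atoms at one location have the same address. If it contains no blank, they form an entire class of level 0, and (i) gives (2). Otherwise their mass is at most $1/100$, and (ii) gives (2).

A step moves one unit in one color, and an exchange moves one unit in each of two colors. By Proposition 2(c) and (9), the expected freight of the chosen color is at most

$$C\sum_{\text{steps}}\varepsilon\eta\Bigl(1+\sum_j\kappa_{r_j}(p)\Bigr)\le C\log(k+1)\sum_{\text{steps}}\varepsilon\eta. \tag{10}$$

*General policies.* If $F(x)=0$, take $y=x$. Otherwise suppose first that $x$ is rational. Apply the procedure to a shipment from $o$ to $x_0$, followed by $R$ independent scenarios, each ending with a return to $x_0$. A return costs no more than the scenario before it. For large $R$, the expected total work is therefore at most $3RF(x)$.

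By (10), one of the $R$ repetitions has expected integer freight at most $3C\log(k+1)F(x)$. It starts with $y=x_0$, because $x_0$ is integer. Simulate the earlier repetitions privately, and use this one on the actual scenario.

Finally, approximate a real policy by rational policies lying between the same floors and ceilings. There are finitely many integer policies, so a subsequence of the resulting mixtures converges. The limit is the required rounding. ∎

**Proposition 4**

Let $\gamma(k)$ be the infimum of the numbers $\gamma$ with the following property: in every instance of (1) with $k$ units, each policy $x$ admits an integer policy $y$ with

$$S(y)+F(y)\le S(x)+\gamma F(x).$$

Then

$$\frac{\lfloor\log_6k\rfloor}{32}\le\gamma(k)\le C\log(k+1).$$

In particular, the integer optimum of (1) is at most $C\log(k+1)$ times the linear programming optimum.

**Proof**

The lower bound follows from Proposition 1(b). For the upper bound, some outcome of the rounding in Proposition 3 costs no more than its mean. ∎

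## Summary

At one location, the network structure found in [1] makes indivisibility free. For a fixed stock moved over a metric network, indivisibility can still be made free as far as holding and shortage costs are concerned. The price is a factor on freight whose worst-case order is exactly $\log k$, whatever the number of locations, the horizon or the dependence among demands. Proposition 1 also shows that lossless rounding on $n$ locations can require a factor of order $\log n$, which is the loss incurred by tree embeddings.

One question is left open. The lower bound requires stock costs to be reproduced accurately, and it does not show that the ratio of the two total costs is unbounded. If stock costs may be doubled, a constant factor on freight may be possible.

## Appendix

We prove Proposition 2. Measure distance in units of $r$ and write $\kappa=\kappa_r$. Put

$$\theta=10^{-4},\qquad\theta_1=\theta/8,\qquad\theta_2=\theta/128,\qquad\Gamma=1+\log(2k/\theta),$$

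and assume that $\varepsilon\le\theta/2$ and $\eta\le1/(100\Gamma)$. Write $A^{+s}$ for the set of points within $s$ of $A$, and $\langle a\rangle$ for $a$ truncated to $[0,1]$.

Isolated clusters will receive tokens from a set of moving centers. All other points will receive labels from a system of weights.

### • *Centers*

Call a point $p$ *quiet* if $\kappa(p)<10^{-10}$. Since $\kappa(p)\ge\log[V(p,2000)/V(p,1)]$, a quiet point satisfies

$$x\bigl(B(p,2000)\setminus B(p,1)\bigr)\le0.01\max\{x(B(p,1)),\theta_2\}. \tag{11}$$

A step is *quiet* if it starts at a quiet point, and *active* otherwise. The total work of active steps is at most $C\sum\varepsilon\eta\kappa(p)$.

We maintain a set $\mathcal C$ of centers, each with its own token. Initially $\mathcal C=\{o\}$. Before a quiet step from a point $p$ with $d(p,\mathcal C)>10$, put $\mu=x(B(p,1))$ and perform a *reset*:

1. Delete every center within 1000 of $p$.
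2. Create a center at $p$ if $\mu\ge\theta_1$, or if $\mu\ge\theta_2$ and some center was deleted.
3. If a center is created and a deleted center was within 13 of $p$, the new center inherits its token. Such a reset is a *shift*. Any other new center gets a fresh token.

Coexisting centers are more than 1000 apart. When a quiet step is carried out,

$$\text{either } d(p,\mathcal C)\le10,\qquad\text{or } d(p,\mathcal C)>1000\text{ and }x(B(p,1))<\theta_1. \tag{12}$$

Draw $\tau$ once, uniformly from $[30,31]$. A point within $\tau$ of a center takes that center's token. Every other point takes the *base label* defined next. For this purpose put

$$\sigma(p)=\langle d(p,\mathcal C)-20\rangle,\qquad \xi(p)=\sigma(p)^2x(p).$$

Wherever base labels are used, $\xi=x$.

### • *Weights and base labels*

Let $\rho=1+t$, where $t$ has density $2t$ on $[0,1]$. Let $L(a)=\log a$ for $a\ge\theta$, continued along its tangent for $0\le a<\theta$. For weights $w\ge0$ on $X$, define

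$$Z_s(p)=\max\{\theta,w(B(p,s))\},\qquad U_w(p)=\mathrm E\,L\bigl(w(B(p,\rho))\bigr),$$

$$H(w,\xi)=\sum_p\xi(p)U_w(p)-w(X),\qquad \ell(u)=\mathrm E\sum_{p\in B(u,\rho)}\frac{\xi(p)}{Z_\rho(p)}.$$

Then $\log Z_s(p)-1\le L(w(B(p,s)))\le\log Z_s(p)$, and $\partial H/\partial w(u)=\ell(u)-1$.

Call $w$ *stable* for $\xi$ if $\ell\le2$ everywhere and $\ell\ge1/2$ wherever $w>0$. A maximizer of $H(\cdot,\xi)$ exists and is stable. Stable weights satisfy

$$w(A)\le2\xi(A^{+2}),\qquad Z_{1+t}(p)\ge\frac{t^2}8\,\xi(B(p,t/2))\quad(0<t\le1). \tag{13}$$

The first bound follows from $w(A)/2\le\sum_{u\in A}w(u)\ell(u)\le\xi(A^{+2})$. For the second, the event $\rho\le1+t/2$ has probability $t^2/4$. On this event $Z_\rho(q)\le Z_{1+t}(p)$ for all $q\in B(p,t/2)$. Now apply $\ell(p)\le2$.

Initially $\xi=w=0$. After each change of $\xi$, we *stabilize* by repeating two adjustments:

- If $\ell(u)>2$, raise $w(u)$ until $\ell(u)=3/2$.
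- If $w(u)>0$ and $\ell(u)<1/2$, lower $w(u)$ until $\ell(u)=2/3$ or $w(u)=0$.

Either adjustment raises $H$ at a rate of at least $\max\{1,\ell(u)\}/3$ per unit change of weight. Since $\ell(u)$ is $(k/\theta^2)$-Lipschitz in $w(u)$, each adjustment not ending at zero gains at least a fixed amount. At most $|X|$ consecutive adjustments end at zero. The process therefore terminates.

The labels use a common random radius, as in [5, 11], and the consistent sampling idea of [12]. Draw $\rho^*$ once from the law of $\rho$ conditioned on $\rho\ge3/2$, an event of probability $3/4$. Give each $u\in X$, and also the blank, an independent unit Poisson process in the quadrant of pairs (height, time).

At a point $p$, give $u$ the rate $w(u)$ if $d(u,p)\le\rho^*$, and rate zero otherwise. Give the blank the rate $(\theta-w(B(p,\rho^*)))^+$. The rates add up to $Z_{\rho^*}(p)$. The base label of $p$ is the owner of the earliest Poisson point whose height is below its owner's rate. The centers and weights do not depend on any of these random choices.

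For two rate vectors $a,a'$, consider the earliest point below the larger of the two rates. The labels agree if it also lies below the smaller. Hence

$$\mathrm P(\text{labels differ})\le\frac{\|a-a'\|_1}{\sum\max(a,a')}. \tag{14}$$

Property (a) now follows. A base token $u$ occurs only within 2 of $u$. A center's token occurs only within 31 of it, and a shift moves it by at most 13.

For (b), a blank point $p$ has $Z_{3/2}(p)=\theta$ and $\xi=x$ on $B(p,1/4)$. By (13), that ball has mass at most $32\theta<1/100$.

It remains to prove (c). An adjustment at $u$ changes the rate vector of each $p\in B(u,\rho^*)$ at $\ell_1$-speed at most 2. By (14), it changes the base labels of expected $\xi$-mass at most $\frac83\int\ell(u)\,|dw(u)|$. This is at most eight times the gain in $H$.

Consider the gap

$$\Phi=\max_vH(v,\xi)-H(w,\xi).$$

It starts at zero and is never negative. So the total gain from stabilization is at most the total increase of $\Phi$ caused by changes of $\xi$.

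Define the *cost* of a step or reset as the increase of $\Phi$ that it causes, plus the expected mass that it relabels other than by stabilization. It suffices to bound the total cost by $C\sum\varepsilon\eta\kappa(p)$.

Suppose $\xi$ changes to $\xi'$, and let $w^*$ maximize $H(\cdot,\xi')$. Since $\max_vH(v,\xi)\ge H(w^*,\xi)$,

$$\Delta\Phi\le\sum_p(\xi'(p)-\xi(p))\,G(p),\qquad G=U_{w^*}-U_w. \tag{15}$$

By (13), both weight vectors have sum at most $2k$, so $|G|\le\Gamma$.

### • *Cost of a step*

Let the step go from $p$ to $q$.

A quiet step costs nothing. In the first case of (12), neither $\xi$ nor the atom's token changes. In the second, $B(p,2000)$ has mass below $\theta/2$ by (11). Thus $w$ and $w^*$ vanish on $B(p,3)$, both points are blank, and $G(p)=G(q)=0$.

For an active step and $v\in\{w,w^*\}$, put

$$g_v(t)=\log\bigl(4V(p,2000)\bigr)-L\bigl(v(B(p,1+t))\bigr),\qquad b=\max_v\int_{-\eta}^1g_v(t)\,dt.$$

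On $[-\eta,2]$ the function $g_v$ is nonincreasing, and (13) gives $0\le g_v\le C\Gamma$. In particular $\eta b\le C$ and $|G(p)|\le2b$.

Both $B(p,\rho)$ and $B(q,\rho)$ lie between $B(p,\rho-\eta)$ and $B(p,\rho+\eta)$. The density of $t$ rises by at most $4\eta$ over an interval of length $2\eta$. Therefore

$$|U_v(q)-U_v(p)|\le\mathrm E\,[g_v(t-\eta)-g_v(t+\eta)]\le4\eta b. \tag{16}$$

Let $w_-$ and $w_+$ be the weights of the intersection and union of $B(p,\rho^*)$ and $B(q,\rho^*)$. Given $\rho^*$, (14) bounds the probability of different base labels by

$$\frac{2(w_+-w_-)}{\max\{\theta,w_+\}}\le2\bigl(L(w_+)-L(w_-)\bigr).$$

By the second inequality of (16), the mean of this bound is at most $C\eta b$. It matters only if $s=\sigma(p)$ equals 1. The atom crosses the boundary of a center's ball with probability at most $\eta$.

Since $|\sigma(q)-s|\le\eta$, relations (15) and (16) give

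$$\Delta\Phi\le\varepsilon\bigl[\sigma(q)^2G(q)-s^2G(p)\bigr]\le C\varepsilon\eta(s+\eta)b.$$

The step therefore costs at most $C\varepsilon\eta(1+sb)$.

Suppose $s>0$. On $B(p,st/2)$ we have $\xi\ge s^2x/4$, and $\xi'$ differs from $\xi$ by at most $\varepsilon$ on any set. For both $w$ and $w^*$, (13) and $Z\ge\theta$ give

$$Z_{1+t}(p)\ge c\,s^2t^2\,V(p,st/2).$$

Integration yields $b\le C+2\log(1/s)+(2/s)\kappa(p)$. An active step thus costs at most

$$C\varepsilon\eta(1+\kappa(p))\le C\varepsilon\eta\kappa(p). \tag{17}$$

### • *Cost of a reset*

Suppose a reset changes $\xi$ to $\xi'$, and that they differ only on a set $A$. We pass through $\xi_\lambda=(1-\lambda)\xi+\lambda\xi'$ in $n=\lceil\Gamma\rceil$ equal increments, stabilizing after each. We claim that the total increase of $\Phi$ is at most

$$C(\xi+\xi')(A^{+4}). \tag{18}$$

By (15), the first and last increments each contribute at most $(\xi+\xi')(A)$.

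In any other increment, $w$ is stable for $\xi_\lambda\ge\lambda\xi'$, with $\lambda>0$. Let $Z^*$ be defined from $w^*$. The inequality $1+\log a\le\log(1/\lambda)+\lambda a$, applied to $a=Z^*_\rho/Z_\rho$, gives

$$G(p)\le1+\log\frac1\lambda+\lambda\,\mathrm E\,\frac{w^*(B(p,\rho))}{Z_\rho(p)}.$$

Sum against $\xi'$ over $A$. By stability and (13), the last term contributes at most

$$\sum_{u\in A^{+2}}w^*(u)\ell(u)\le4(\xi+\xi')(A^{+4}).$$

The sum of $-\xi G$ over $A$ is bounded in the same way, with $w$ and $w^*$ interchanged and $1-\lambda-1/n$ in place of $\lambda$. Multiply by $1/n$ and sum over the increments. Since $n^{-1}\sum_{i=1}^n\log(n/i)\le1$, this proves (18).

Let $Y$ be the union of the balls of radius 31 about the deleted and created centers. The measure $\xi$ changes only within 21 of those centers, so the reset costs at most $Cx(Y)$.

In a shift, the points of $B(p,5)$ keep their token and have $\xi=\xi'=0$. A shift therefore costs at most $Ca$, where

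$$a=x(Y\setminus B(p,5)).$$

The other resets are paid for by the potential

$$\Psi=\sum_qx(q)\,\langle d(q,\mathcal C)-11\rangle+\frac{\theta_1}4|\mathcal C|.$$

It never falls below its initial value $\theta_1/4$, since the first sum equals $k$ when $\mathcal C$ is empty. By (11) and (12), it changes as follows.

- A quiet step leaves it unchanged.
- An active step raises it by at most $\varepsilon\eta$.
- A shift raises it by at most $a$.
- Any other reset that creates a center costs at most $C\mu$ and changes $\Psi$ by at most $-\mu+0.01\mu+\mu/4\le-\mu/2$.
- A reset that only deletes centers costs at most $C\theta_2$ and changes $\Psi$ by at most $1.01\theta_2-\theta_1/4\le-2\theta_2$.

All resets together therefore cost at most a constant times the active work plus the sum of $a$ over the shifts.

### • *Cost of the shifts*

A center *lives* from its creation to its deletion, so a shift ends one life and begins another. Let $W(z)$ be the work of the active steps that start within 400 of $z$ during its life. Each step counts for at most one center. By (12):

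$$\text{every step starting at a distance in }(10,400]\text{ from a living center is active.} \tag{19}$$

Consider a shift from $z$ to $p$. Here $\mu\ge\theta_2$ and $a\le0.01\mu$. Let $W$ be the sum of $W(z')$ over all centers deleted by this shift, including $z$. We show that

$$a\le CW+C\sum\varepsilon\eta\kappa, \tag{20}$$

where the sum covers the quiet steps starting within 10 of $z$ during its life. This is immediate if $W\ge0.01\mu$, so assume that $W<0.01\mu$.

*The mass near $z$ is nearly constant.* At the shift, $B(z,14)$ has mass at least $\mu$, and $B(z,16)$ has mass at most $1.01\mu$. By (19), an atom that crosses between radii 14 and 15, or between 15 and 16, contributes at least $\varepsilon$ to $W$. Throughout the life of $z$, therefore,

$$0.99\mu\le x(B(z,15))\le1.02\mu. \tag{21}$$

*The other deleted centers are older than $z$.* Suppose one of them, $z'$, was created during the life of $z$. We have $1000<d(z,z')\le1013$. By (11) and (21), the ball $B(z',1)$ had mass at least $99\mu$ when $z'$ was created. At the shift, $B(z',12)$ has mass at most $0.01\mu$. Then (19) gives $W(z')\ge98\mu$, a contradiction.

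*The cluster does quiet work on its way to $p$.* Consider the last quiet step in the life of $z$ that starts in $B(z,10)\setminus B(p,4)$. Let $I$ be the interval from the end of that step to the shift. If there is no such step, let $I$ be the whole life of $z$.

Apply (11) at the start of that step, or at the creation of $z$, and use (21). At the beginning of $I$, the ball $B(p,3)$ has mass at most $0.02\mu$. So during $I$ a mass of at least $0.98\mu$ travels from outside $B(p,3)$ into $B(p,1)$.

The steps of $I$ that start in $B(p,3)$ thus have work at least $1.8\mu$. Less than $0.01\mu$ of it is active. The quiet steps among them have work at least $\mu$, and by (19) they start within 10 of $z$.

*This work pays for the shift.* At the shift, each atom counted in $a$ is outside $B(p,5)$ and within 44 of a deleted center $z'$. Call the atom *steady* if it stays outside $B(p,4)$ and within 45 of $z'$ throughout $I$.

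An atom that is not steady contributes at least $\varepsilon/2$ to $W$. If it was in $B(p,4)$, this follows from the choice of $I$ and (19). If it was farther than 45 from $z'$, it follows from (19), since $z'$ lived throughout $I$. The steady atoms therefore have mass $a'\ge a-2W$.

For each of the quiet steps just found, with starting point $p'$, all steady atoms lie in $B(p',2000)\setminus B(p',1)$. By (21) and $\mu\ge\theta_2$,

$$\kappa(p')\ge\log\left(1+\frac{a'}{1+1.02\mu}\right)\ge c\,\frac{a'}\mu.$$

These steps have work at least $\mu$, so they contribute at least $ca'$ to the sum in (20). This proves (20).

Each center is deleted only once, so summing (20) over the shifts uses each step at most once. Together with (17), this bounds the total cost by $C\sum\varepsilon\eta\kappa(p)$. Restoring the unit $r$ gives Proposition 2(c). ∎

## References

1. M. N. El Agizy, "Dynamic Inventory Models and Stochastic Programming," *IBM J. Res. Develop.* **13** (1969).
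2. S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat and S. Seddighin, "Stochastic k-Server: How Should Uber Work?" arXiv:1705.05755 (2017).
3. N. Bansal, N. Buchbinder, A. Mądry and J. Naor, "A Polylogarithmic-Competitive Algorithm for the k-Server Problem," *J. ACM* **62** (2015).
4. A. Blum, C. Burch and A. Kalai, "Finely-Competitive Paging," *Proc. FOCS* (1999).
5. J. Fakcharoenphol, S. Rao and K. Talwar, "A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics," *J. Comput. System Sci.* **69**, 485 (2004).
6. OpenAI, "Squared-Logarithmic Randomized k-Server on Arbitrary Metrics," preprint, github.com/openai/math (2026).
7. U. Lang and C. Plaut, "Bilipschitz Embeddings of Metric Spaces into Space Forms," *Geom. Dedicata* **87**, 285 (2001).
8. M. Imase and B. M. Waxman, "Dynamic Steiner Tree Problem," *SIAM J. Discrete Math.* **4**, 369 (1991).
9. S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee and A. Mądry, "k-Server via Multiscale Entropic Regularization," *Proc. STOC* (2018).
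10. J. R. Lee, "Fusible HSTs and the Randomized k-Server Conjecture," *Proc. FOCS* (2018).
11. G. Calinescu, H. Karloff and Y. Rabani, "Approximation Algorithms for the 0-Extension Problem," *SIAM J. Comput.* **34**, 358 (2005).
12. J. Kleinberg and É. Tardos, "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields," *J. ACM* **49**, 616 (2002).
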